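# The Query Complexity of Constrained Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from the distribution closest to a smooth, strongly log-concave target on $\mathbb R^d$ among those that satisfy $J$ linear equality and $I$ convex inequality constraints in expectation. Existing methods learn the Lagrange multipliers, and their guarantees grow at least linearly with the number of constraints. We show that this is unnecessary for equalities. At fixed condition number, any number of them can be imposed to total variation error $\epsilon$ with $(d/\epsilon)^{o(1)}$ gradient queries, although finding their multipliers to constant accuracy can take nearly $J$ queries. The algorithm handles only Gaussian observations of its dual iterates, and it uses a randomized dual update that converges in a bounded number of steps. Inequalities behave differently. For fixed accuracy and bounded multipliers, $I\,(dI)^{o(1)}$ queries suffice, and no algorithm can lower the exponent of $I$, even for linear constraints.

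## 1 Introduction

Many requirements on a probabilistic model, such as fairness or a counterfactual average return, are statements about expectations. Given a target $\pi\propto e^{-f}$ on $\mathbb R^d$, *constrained sampling* asks for a sample from the solution $\mu^\star$ of

$$
\min_{\mu}\ \mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad \mathbb E_\mu[g]\le0,\quad \mathbb E_\mu[h]=0, \tag{PI}
$$

where $g:\mathbb R^d\to\mathbb R^I$ and $h:\mathbb R^d\to\mathbb R^J$. Liu, Tong and Liu [2] treated inequalities by dual ascent. Chamon, Karimi and Korba [1] proposed to constrain and sample simultaneously, without evaluating any expectation. Their main setting is convex $f,g$ and linear $h$. Their bounds grow with $\mathbb E|g|^2$ and $\mathbb E|h|^2$, and hence at least linearly with the number of constraints.

This dependence is now the dominant cost, since well-conditioned unconstrained sampling takes only $d^{o(1)}$ queries [3, 4]. The approach of [1] therefore raises a basic question: can sampling from $\mu^\star$ be cheaper than finding its Lagrange multipliers? We show that the answer depends on the type of constraint (Table 1).

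Our contributions are:

- an algorithm that imposes any number of linear equalities using $(d/\epsilon)^{o(1)}$ unconstrained log-concave samples, and hence $(d/\epsilon)^{o(1)}$ gradient queries (Algorithm 1, Theorem 3.5);
- an extension to convex inequalities whose cost is nearly linear in $I$ and does not depend on $J$ (Theorem 3.6);
- a lower bound showing that the exponent of $I$ is optimal (Theorem 3.7), and that finding the multipliers of $J$ equalities takes nearly $J$ queries (Corollary 3.8).

*Table 1: Queries per sample for fixed accuracy, condition number and multiplier bound. All other parameters are polynomial in $d$.*

| Constraints | Stochastic dual ascent using [4] | This work |
|---|---|---|
| $J$ equalities | $J\,d^{o(1)}$ | $d^{o(1)}$ |
| $J$ equalities and $I\ge1$ inequalities | $(I+J)\,d^{o(1)}$ | $I\,d^{o(1)}$, with optimal exponent |

The construction uses ideas from OpenAI's unconstrained sampler [3]. Appendix A describes these and other related work.

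## 2 Problem formulation

### 2.1 Background on unconstrained sampling

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letter $G$ denotes an independent standard Gaussian vector. The distances $W_2$ and $\mathrm{TV}$ between random vectors refer to their laws.

We use the following standard facts [6]. If $\rho$ is $m$-strongly log-concave, then so are its marginals. Moreover, $\rho$ satisfies the Poincaré inequality with constant $1/m$, and

$$
\tfrac m2W_2^2(\xi,\rho)\le \mathrm{KL}(\xi\|\rho)\le\tfrac1{2m}\,\mathbb E_\xi|\nabla\log(\xi/\rho)|^2. \tag{1}
$$

For arbitrary $X,X'$, joint convexity of the KL divergence and Pinsker's inequality give

$$
2\,\mathrm{TV}^2(X+\sqrt sG,\,X'+\sqrt sG)\le \mathrm{KL}(X+\sqrt sG\,\|\,X'+\sqrt sG)\le \frac{W_2^2(X,X')}{2s}. \tag{2}
$$

The only recent result we use without proof is the strongly log-concave case of a theorem of Guo et al., which builds on [3].

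**Theorem 2.1** ([4]). *For every $\theta>0$ there is $C_\theta$ with the following property. Let $V\in C^2(\mathbb R^d)$ satisfy $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$, and let a point $x_0$ be given. Then the density proportional to $e^{-V}$ can be sampled to total variation error $\epsilon$ with at most $C_\theta\,\kappa\,(d+\kappa+\epsilon^{-1}+|\nabla V(x_0)|^2/\kappa)^\theta$ gradient queries.*

### 2.2 Constrained sampling

A query at $x$ returns $f(x)$, $g(x)$ and their gradients. Other computation is not counted.

**Assumption 2.2.** The potential $f\in C^2$ satisfies $\mathrm{Id}\preceq\nabla^2f\preceq\kappa\,\mathrm{Id}$ and $|\nabla f(0)|\le D$. The equalities are given by $h(x)=Ax$, for a known matrix $A$ with orthonormal rows.

Any consistent system of affine equalities takes this form, with $J\le d$, after moving the origin to a solution and orthonormalizing.

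### 2.3 Lagrangian duality and replicas

Let $\mu_{\lambda\nu}\propto e^{-f-\lambda^\top g-\nu^\top h}$. We call $\lambda^\star\ge0$ and $\nu^\star$ *Lagrange multipliers* if $\mu_{\lambda^\star\nu^\star}$ is feasible and $\mathbb E_{\mu_{\lambda^\star\nu^\star}}[\lambda^{\star\top}g]=0$. In that case $\mu^\star=\mu_{\lambda^\star\nu^\star}$ (see [1]). Until Section 3.2 we take $I=0$ and $J\geq1$, and we write $\mu_\nu$.

For a $1$-strongly log-concave law $\rho$ on $\mathbb R^J$, a *penalty* $t\ge0$ and a *tilt* $u\in\mathbb R^J$, define

$$
\rho_{t,u}(dz)\propto e^{u^\top z-t|z|^2/2}\rho(dz),\qquad F_t(u)=\int z\,d\rho_{t,u}.
$$

By (1),

$$
|F_t(u)-F_t(u')|\le W_2(\rho_{t,u},\rho_{t,u'})\le \frac{|u-u'|}{1+t}. \tag{3}
$$

By Bayes' rule,

$$
Z\sim\rho_{t,u}\quad\Longrightarrow\quad \mathrm{Law}(Z\mid cZ+G=y)=\rho_{t+c^2,\,u+cy}. \tag{4}
$$

We apply this to $n$ *replicas* $\mathbf x=(x_1,\dots,x_n)$. Put $S=n^{-1/2}\sum_iAx_i$ and consider the augmented Lagrangian law

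$$
\Pi_{t,u}(d\mathbf x)\propto\exp\Big(-\sum_{i=1}^nf(x_i)+u^\top S-\frac t2|S|^2\Big)d\mathbf x. \tag{5}
$$

Its potential has Hessian between $\mathrm{Id}$ and $(\kappa+t)\mathrm{Id}$. If $\rho$ is the law of $S$ under $\pi^{\otimes n}$, then $S\sim\rho_{t,u}$ under $\Pi_{t,u}$. For this $\rho$,

$$
\frac{\mathrm{Id}}{\kappa+t}\preceq\nabla F_t(u)=\mathrm{Cov}(S)\preceq\frac{\mathrm{Id}}{1+t},\qquad \|S\|_2\le|u|+\sqrt n\,(D+\sqrt d). \tag{6}
$$

The covariance bounds are the Cramér–Rao and Poincaré inequalities. The moment bound holds because the mode of (5) has norm at most $|u|+\sqrt nD$, and the mean squared distance to the mode is at most $nd$.

Under $\Pi_{0,u}$ the replicas are independent with law $\mu_\nu$, where $\nu=-u/\sqrt n$. By (6), $F_0$ has a unique zero $u^\star=-\sqrt n\,\nu^\star$, and $|\nu^\star|\le\kappa(D+\sqrt d)$.

## 3 Sampling without computing the multipliers

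An *observation of $u$ with precision $N$* is a draw from $\mathcal N(u,N^{-1}\mathrm{Id})$. We use precisions $N=d^{o(1)}$, so an observation can be far from $u$. It is useful because its error has a known law.

**Lemma 3.1.** *An observation $\hat u$ of $u$ with precision $N\ge\sum_iN_i$ can be split into independent observations of $u$ with precisions $N_i$. The pieces have the form $\hat u+\xi_i$, with $(\xi_i)$ Gaussian and independent of $\hat u$.*

*Proof.* Let $(\xi_i)$ be centered with covariance $(\mathrm{diag}(N_i^{-1})-N^{-1}\mathbf 1\mathbf 1^\top)\otimes\mathrm{Id}$. This matrix is positive semidefinite by the Cauchy–Schwarz inequality. ∎

An observation of a tilt suffices for sampling, because its noise can serve as the noise of the proximal sampler [7].

**Lemma 3.2.** *Let $\tau\ge1$. Split an observation $\hat u$ of $u$ with precision $\tau+1$ into $\hat w_0,\dots,\hat w_\tau$, each with precision $1$. Draw $S^0\sim\rho_{t,\hat w_0}$ and $S^j\sim\rho_{t+1,\,S^{j-1}+\hat w_j}$ for $1\le j\le\tau$. Then:*

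1. *$W_2(S^\tau,\rho_{t,u})\le2^{-\tau}\sqrt J$.*
2. *The law of $S^\tau$ given $\hat u$ is $1$-Lipschitz in $\hat u$ for $W_2$.*
3. *If the draws are made from (5), the last one satisfies $\mathrm{TV}(\mathbf x^\tau,\Pi_{t,u})\le2^{-\tau}\sqrt J$.*

*Proof.* Write $\hat w_j=u+G_j$. By (4), each transition preserves $\rho_{t,u}$. By (3), it contracts $W_2$ by a factor $1/2$, and the initial error is at most $\sqrt J$. This proves part 1.

Shifting $\hat u$ by a vector of length $\Delta$ shifts every $\hat w_j$ by that vector. The distances between the two chains satisfy $\Delta_0\le\Delta$ and $\Delta_j\le(\Delta_{j-1}+\Delta)/2$, which gives part 2. For part 3, apply (2) to $S^{\tau-1}+G_\tau$, and then Bayes' rule and data processing. ∎

### 3.1 Equality constraints

The first ingredient turns an observation of a tilt into an observation of the corresponding mean.

**Proposition 3.3.** *For every $\theta>0$ and $\zeta\in(0,1)$ there is $1\le\Lambda\le C_\theta(J/\zeta)^\theta$ such that the following holds for all $N\ge1$ and all $1$-strongly log-concave $\rho$. From an observation of an unknown $u$ with precision $\Lambda N$, one can produce an observation of $F_0(u)$ with precision $N$, up to total variation error $\Lambda N\zeta$. The procedure accesses $\rho$ only through at most $\Lambda N$ draws from laws $\rho_{s,w}$ with $s\in[0,2]$.*

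This is not enough to run dual ascent. The iteration $u\leftarrow u-F_0(u)$ needs on the order of $\kappa\log d$ steps, and each step multiplies the required precision by $\Lambda$. Even a constant $\Lambda>1$ would give a polynomial cost. We need a dual update that converges in a bounded number of steps.

Fix $t_0\ge2\kappa$ and an integer $L$. Given $u$, draw $1/t$ uniformly from $[1/(2t_0),1/t_0]$. Independently draw $S\sim\rho_{0,u}$ and set $Y=S+t^{-1/2}G$. We call $(t,Y)$ the *anchor*. Define $\Psi(u)=w_L$, where $w_0=u$ and

$$
w_{j+1}=w_j-tF_0(u)-tF_t\big(w_j+tY-tF_0(u)\big)+tF_t(u+tY). \tag{7}
$$

**Proposition 3.4.** *For every $u$,*

$$
\|\Psi(u)-u^\star\|_2\le\Big[\Big(\frac\kappa{t_0}\Big)^L+\frac{4t_0}{\sqrt n}\Big]\,|u-u^\star|.
$$

The reason is that the law of the *centered* sum $S-F_0(u)$ is $n^{-1/2}$-Lipschitz in $u$. It is therefore close to the law of $S$ at the solution, which is already centered. Iteration (7) finds the tilt whose score at $Y-F_0(u)$ equals the current score at $Y$. Both points are typical for their respective laws, so no continuity of $\nabla F_t$ is needed. Given the anchor, $\Psi$ is a fixed composition of mean maps, and Proposition 3.3 applies to it.

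> **Algorithm 1: Replica dual sampler**
>
> **Inputs:** $L,n,t_0,\tau,R$. Put $N_k=R^{L-k}(\tau+1)$.
>
> 1. Draw an observation $\hat u_0$ of $u_0=0$ with precision $N_0$.
> 2. For $k=0,\dots,L-1$:
>    - Split $\hat u_k$ into observations with precisions $\tau+1$ and $N_k/2$.
>    - From the first, draw an anchor for $u_k$ using Lemma 3.2.
>    - From the second, evaluate (7) using Proposition 3.3. This gives an observation $\hat u_{k+1}$ of $u_{k+1}=\Psi(u_k)$ with precision $N_{k+1}$.
> 3. From $\hat u_L$, sample $\Pi_{0,u_L}$ using Lemma 3.2. Return the first replica.

**Theorem 3.5.** *Let Assumption 2.2 hold with $I=0$. Let $L\ge2$, $\epsilon\in(0,1)$ and $M=\max(d,D,\kappa,1/\epsilon)$. With suitable parameters, Algorithm 1 returns a sample within total variation distance $\epsilon$ of $\mu^\star$. It uses at most $C_L\,\kappa^{2L}M^{10/L}$ draws from laws of the form (5). When these are implemented by Theorem 2.1, it makes at most*

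$$
C_L\,\kappa^{2L+3}M^{25/L}
$$

*queries to $\nabla f$. The constant $C_L$ depends only on $L$.*

The proofs are in Appendix C. Since $L$ is arbitrary, the cost is $(d/\epsilon)^{o(1)}$ whenever $\kappa=(d/\epsilon)^{o(1)}$ and $D$ is polynomial in $d/\epsilon$. This includes $J=d$, where the entire mean vector is prescribed. The bound cannot be made polylogarithmic, because $\exp(\Omega(\log^{1/3}d))$ queries are needed even without constraints [5].

### 3.2 Inequality constraints

For inequalities, we run stochastic dual ascent on $\lambda$ alone and leave the equalities to Algorithm 1.

**Theorem 3.6.** *Let Assumption 2.2 hold. Suppose that $g\in C^2$ is $1$-Lipschitz and that $0\preceq\nabla^2(\lambda^\top g)\preceq|\lambda|\,\mathrm{Id}$ for all $\lambda\ge0$. Suppose also that (PI) has Lagrange multipliers with $|\lambda^\star|\le B$, for a known $B\ge1$. For every $\alpha>0$, one can sample $\mu^\star$ to total variation error $\epsilon$ with at most*

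$$
(2\kappa+B)^{C_\alpha}\,(1+I\epsilon^{-4})\,(d+D+I+1/\epsilon)^\alpha
$$

*queries.*

The factor $I$ is necessary, already for constraints on single coordinates.

**Theorem 3.7.** *For every $\alpha\in(0,1)$ there are $k,B,I_0$ with the following property. Let $I\ge I_0$, $d=kI$ and $J=0$, and let $g_1,\dots,g_I$ be distinct coordinate functions. For every randomized algorithm making at most $I^{1-\alpha}$ queries, there is an instance with $\kappa=2$, $\nabla f(0)=0$ and $|\lambda^\star|\le B$ on which its output is at total variation distance at least $9/10$ from $\mu^\star$.*

In these instances $\lambda^\star=[\nu^\star]_+$, where $\nu^\star$ is the multiplier of the corresponding equalities. The positive part correlates with high-degree polynomials in the hidden data, which few queries cannot predict. The same relation shows that Theorem 3.5 could not be obtained by first computing the multipliers.

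**Corollary 3.8.** *For every $\alpha\in(0,1)$ there is $k$ such that the following holds for large $J$. Under Assumption 2.2 with $\kappa=2$, $D=0$ and $d=kJ$, no algorithm making at most $J^{1-\alpha}$ queries finds $\hat\nu$ with $|\hat\nu-\nu^\star|\le1/2$ with probability at least $1/2$ on every instance.*

The proofs are in Appendix D.

## 4 Conclusion

For well-conditioned targets, linear equality constraints add no power of the dimension to the query complexity of sampling, while $I$ inequalities cost a factor of nearly $I$. These results concern oracle complexity, and the constants make Algorithm 1 impractical as it stands. The power of $\kappa$ in Theorem 3.5 grows as the power of $d$ decreases, and we do not know whether a fixed power suffices. Nonlinear equalities and log-Sobolev targets are not covered.

## Appendix A. Related work

The methods of [1, 2] adjust multipliers while running a Markov chain, as in stochastic approximation for exponential families [8]. Diffusion-based approaches to moment constraints appear in [9, 10]. To our knowledge, no earlier query bound for (PI) is subpolynomial in the number of equalities under Assumption 2.2, and no earlier result separates the query complexity of the two types of constraint. The work [11] separates sampling from stochastic optimization in the dependence on accuracy. Its bound retains a term of at least the total variance of the gradient noise.

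Proposition 3.3 is close to a construction in [3], which produces Gaussian-perturbed gradient means of near-quadratic laws from gradient queries. Nested noisy means, the absorption of noise in their arguments, and the tensor estimates of Appendix B all come from that work. We need a version for arbitrary strongly log-concave laws accessed through samples. We prove it using the tangent line of the probability flow, in place of the stationary centering flow of [3]. Collocation in sampling goes back to [12], and unevaluated Picard iterates are also propagated in [13]. Lemma 3.1 is standard Gaussian splitting [14].

The main new ingredient is the update (7), which inverts the mean map at bounded depth. Its use of replicas is motivated by the equivalence of ensembles [15]. Its randomness vanishes at the solution, as in variance-reduced optimization [16]. The lower bound combines Bakhvalov's random bumps [17] with the role of polynomial degree in estimating nonsmooth functionals [18].

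## Appendix B. Regularity of the probability flow

The following estimate uses the method of [3]. We give a full proof for our setting.

**Proposition B.1.** *Let $\rho$ be $1$-strongly log-concave on $\mathbb R^J$, let $Z\sim\rho$, and put $v_c(y)=F_{c^2}(cy)$. Let $Y_0\sim\mathcal N(0,\mathrm{Id})$ and $dY_c/dc=V_c:=v_c(Y_c)$. Then $Y_c$ has the law of $cZ+G$, and*

$$
\|d^kV_c/dc^k\|_2\le C_kJ\qquad(k\ge1,\ 0\le c\le1),
$$

*where $C_k$ depends only on $k$.*

*Proof.* Let $p_c$ be the density of $cZ+G$. By (4), $v_c(y)=\mathbb E[Z\mid cZ+G=y]$, so $\partial_cp_c+\mathrm{div}(p_cv_c)=0$. The field $v$ is smooth and, by (3), Lipschitz in $y$. Hence $Y_c\sim p_c$.

**Step 1: identities.** Let $K_j(c,y)$ be the $j$-th cumulant tensor of $\rho_{c^2,cy}$, so that $K_1=v$. Put

$$
\xi=-\nabla\log p_c=y-cv=\mathbb E[G\mid cZ+G=y].
$$

For tensor fields, let $T\cdot T'$ be the contraction of one index of $T$ with one index of $T'$. Define

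$$
\delta T=\sum_i(\xi_i-\partial_i)T_{\cdots i},\qquad \mathcal D=\partial_c+v^\top\nabla .
$$

Thus $\delta$ is the adjoint of $\nabla$ in $L^2(p_c)$, and $\mathcal D$ differentiates along the flow. We have $\nabla K_j=cK_{j+1}$ and $\nabla\xi=\mathrm{Id}-c^2K_2$. Moreover,

$$
\mathcal DK_j=\delta K_{j+1}-c\sum_{\emptyset\ne E\subsetneq\{1,\dots,j\}}K_{|E|+1}\cdot K_{j-|E|+1}, \tag{8}
$$

$$
\mathcal D\,\delta T=\delta(\mathcal DT-c\,T\cdot K_2). \tag{9}
$$

In (8) the first factor carries the free indices in $E$. In (9) the contraction uses the last index of $T$.

To prove (8), note that $\Theta(t,u)=\log\int e^{u^\top z-t|z|^2/2}d\rho$ satisfies $2\partial_t\Theta=-\Delta\Theta-|\nabla\Theta|^2$, and that $K_j=\nabla_u^j\Theta(c^2,cy)$. Therefore

$$
\mathcal DK_j=(y+cv)\cdot K_{j+1}-c\,\mathrm{tr}K_{j+2}-c\,\nabla_u^j|\nabla\Theta|^2 .
$$

In the Leibniz expansion of the last term, the empty and full subsets contribute $-2cv\cdot K_{j+1}$. This gives (8).

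It suffices to prove (9) for vector fields. Differentiate $\mathbb E_{p_c}[\phi\,\delta T]=\mathbb E_{p_c}[T^\top\nabla\phi]$ in $c$, for compactly supported $\phi$ with $\mathcal D\phi=0$. Then use $\mathcal D\nabla\phi=-cK_2\nabla\phi$.

Let $\mathcal T$ be the class of expressions generated from $K_2,K_3,\dots$ by:

- linear combinations with coefficients polynomial in $c$, and permutations of indices;
- contractions $T\cdot T'$;
- applications of $\delta$ to tensors of order at least $3$.

Every member has order at least $2$. By (8) and (9), $\mathcal T$ is closed under $\mathcal D$. Since $\mathcal Dv=\delta K_2$, identity (9) gives $\mathcal D^kv=\delta T_k$ for some $T_k\in\mathcal T$ of order $2$.

Let $|T|_*$ be the largest operator norm of $T$ viewed as a matrix, over all partitions of its indices into two nonempty groups. Call an expression *tame* if, for all $j\ge0$, $p<\infty$ and $\eta>0$,

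$$
\big\||\nabla^jT|_*\big\|_{L^p(p_c)}\le CJ^\eta,
$$

with $C$ independent of $J$, $\rho$ and $c\in[0,1]$. Steps 2–4 show that all of $\mathcal T$ is tame.

**Step 2: cumulants.** Consider a $1$-strongly log-concave law with cumulant generating function $\chi$. Let $P_j(z)=\nabla_w^je^{w^\top z-\chi(w)}|_{w=0}$. For $j\ge1$ and a symmetric tensor $U$, we have $\mathbb EP_j=0$ and $\partial_i\langle U,P_j\rangle=j\langle U_{i\cdots},P_{j-1}\rangle$. Repeated use of the Poincaré inequality gives $\|\langle U,P_j\rangle\|_2\le j!\,|U|_F$, where $|\cdot|_F$ is the Frobenius norm. Hence the matrix $\mathbb E[P_j\otimes P_l]$ has norm at most $j!\,l!$.

These matrices are the derivatives at zero of $H(w,w')=e^{\chi(w+w')-\chi(w)-\chi(w')}$, and $H(w,0)=H(0,w')=1$. A cumulant, split into two nonempty groups of indices, is a mixed derivative of $\log H$. It is therefore a fixed linear combination of tensor products of these matrices, up to permutations within each group. So $|K_j|_*\le C_j$ for $j\ge2$. Since $\nabla K_j=cK_{j+1}$, each such $K_j$ is tame.

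**Step 3: contractions.** For tensors of order at least $2$, we claim that $|T\cdot T'|_*\le|T|_*|T'|_*$. Partition the free indices into nonempty groups of inputs and outputs. After possibly exchanging the two tensors, $T$ has an input and $T'$ has an output. Regard the contracted index as an output of $T$ and an input of $T'$. The resulting matrix is $(\mathrm{Id}\otimes T')(T\otimes\mathrm{Id})$, which proves the claim. By the Leibniz rule and Hölder's inequality, contractions preserve tameness.

**Step 4: divergences.** Let $T$ be tame of order $o+1\ge3$. Split its first $o$ indices into nonempty row and column groups. Put

$$
\delta_GT=\sum_i\big(G_iT_{\cdots i}-\partial_iT_{\cdots i}\big)(cZ+G).
$$

Then $\delta T=\mathbb E[\delta_GT\mid cZ+G]$. For each integer $q\geq1$, Jensen's inequality gives

$$
\mathbb E\|\delta T\|_{\rm op}^{2q}\le\mathbb E\,\mathrm{tr}\big[(\delta_GT\,\delta_GT^\top)^q\big].
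$$

Condition on $Z$, and remove the $2q$ divergences one at a time using

$$
\mathbb E[\phi\,\delta_GU]=\sum_i\mathbb E[U_{\cdots i}\,\partial_i\phi],\qquad \partial_i\delta_GU=U_{\cdots i}+\delta_G\partial_iU.
$$

All fields involved have polynomial growth, so these integrations by parts are valid. We obtain at most $C_q$ terms. Each is a full contraction of $2q$ factors $\nabla^{j_a}T$ with $j_a\le2q$. The original cyclic contractions remain, and each new contraction joins two *different* factors.

Fix the value of the row multi-index that closes the cycle. There are at most $J^o$ choices. View each factor as a linear map from the indices joining it to earlier factors to those joining it to later factors. The fixed multi-index counts as an input of the first factor and an output of the last. Both groups are nonempty for every factor, because of the cycle. The term is then a matrix entry of a composition of these maps, each tensored with an identity. It is at most $\prod_a|\nabla^{j_a}T|_*$ in absolute value. Hölder's inequality yields

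$$
\big\|\|\delta T\|_{\rm op}\big\|_{2q}\le C_qJ^{o/(2q)}\max_{j\le2q}\big\||\nabla^jT|_*\big\|_{2q}.
$$

Taking $q$ large gives the required bound for $\delta T$ itself. Finally, $\nabla^j\delta T$ is a divergence of $\nabla^jT$ plus contractions $\nabla^{j-i}T\cdot\nabla^i\xi$ with $1\le i\le j$. Since $\nabla\xi$ is tame, Step 3 and the bound just proved show that $\delta T$ is tame.

**Step 5: conclusion.** The same two integration rules and the Cauchy–Schwarz inequality give

$$
\mathbb E|\delta T_k|^2\le\mathbb E|\delta_GT_k|^2\le\mathbb E|T_k|_F^2+\mathbb E|\nabla T_k|_F^2 .
$$

Since $|T|_F^2\le J|T|_*^2$ and $T_k$ is tame, this is at most $C_k^2J^2$. ∎

## Appendix C. Proofs from Section 3.1

### C.1 Proof of Proposition 3.3

Fix an integer $r\ge\max(1,4/\theta)$. In this proof, constants $C$ depend only on $r$, and $b>0$ is sufficiently small in terms of $r$. Put

$$
a=b^{3/2},\qquad\sigma^2=2/a^2,\qquad\tau_0=\lceil r\log_2(1/b)\rceil.
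$$

For $k=0,\dots,2r$ and all $t\ge0$, we construct a procedure $\mathcal M_{k,t}$ with one input vector and the following properties.

- **(a)** It makes at most $P_k\le C\tau_0$ draws, with penalties in $[t,t+1+kb^2]$.
- **(b)** Its output law is $2$-Lipschitz in its input for $W_2$.
- **(c)** If its input is an observation of any $u$ with precision $P_k$, its output is within $W_2$ distance $e_k\le Cb^{k/2}J$ of $\mathcal N(F_t(u),\sigma^2\mathrm{Id})$.

For $k=0$, run Lemma 3.2 for $\tau_0$ steps and add $\sigma G$. This works with $P_0=\tau_0+1$ and $e_0=2\sqrt J$. Now suppose that level $k<2r$ has been constructed.

**Step 1: a formula for the desired Gaussian.** Apply Proposition B.1 to $\rho_{t,u}$. Then $V_c=F_{t+c^2}(u+cY_c)$, and $V_0=F_t(u)$ is deterministic. Therefore

$$
\frac{Y_a}a-\frac1a\int_0^a(V_c-V_0)\,dc=\frac{Y_0}a+F_t(u)\sim\mathcal N\big(F_t(u),a^{-2}\mathrm{Id}\big). \tag{10}
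$$

We interpolate the integrand on the longer interval $[0,b]$. Let $c_j=jb/r$ for $0\le j\le r$, with Lagrange polynomials $\ell_j$. On $[0,b]$ we have $|\ell_j|\le C$ and $|\ell_j'|\le C/b$. Taylor's formula and Proposition B.1 give

$$
\Big\|V_c-\sum_j\ell_j(c)V_{c_j}\Big\|_2\le Cb^{r+1}J\qquad(0\le c\le b). \tag{11}
$$

Define

$$
\omega_{ij}=c_i\int_a^{c_i}\ell_j(c)\,dc,\qquad\beta_j=\frac1a\int_0^a\big(\ell_j(c)-\ell_j(0)\big)dc .
$$

These weights satisfy $|\omega_{ij}|\le Cb^2$ and $|\beta_j|\le Ca/b=Cb^{1/2}$. For $y\in\mathbb R^J$, set

$$
V_i^0(y)=F_t(u),\qquad V_i^{p+1}(y)=F_{t+c_i^2}\Big(u+c_iy+\sum_j\omega_{ij}V_j^p(y)\Big), \tag{12}
$$

and let $\Phi(y)=y/a-\sum_j\beta_jV_j^r(y)$.

Put $\Delta_p=\max_i\|V_i^p(Y_a)-V_{c_i}\|_2$. We have $\Delta_0\le\sqrt J$, because $V_c$ is distributed as a conditional mean of a sample from $\rho_{t,u}$. The identity $Y_{c_i}=Y_a+\int_a^{c_i}V_c\,dc$, together with (3) and (11), gives $\Delta_{p+1}\le Cb^2\Delta_p+Cb^rJ$. Hence $\Delta_r\le Cb^rJ$. By (10) and (11),

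$$
W_2\big(\Phi(Y_a),\,\mathcal N(F_t(u),a^{-2}\mathrm{Id})\big)\le Cb^rJ. \tag{13}
$$

By induction each $V_i^p$ is $2b$-Lipschitz, so $\Phi$ is $(2/a)$-Lipschitz.

**Step 2: the procedure.** Unfold (12) into a tree for each $V_j^r$, with a separate node for every occurrence of a mean. There are at most $m_r=(r+1)^{r+2}$ nodes in total. Put $P_{k+1}=2m_rP_k+\tau_0+1$.

Split the input into one piece of precision $\tau_0+1$ and one piece of precision $2P_k$ for each node. Apply Lemma 3.2 to the first piece to obtain $\hat Z$, and set $y=a\hat Z+G$. Then evaluate the nodes from the leaves upward, with fresh randomness each time.

A leaf with piece $\hat w$ returns $\mathcal M_{k,t}(\hat w+(2P_k)^{-1/2}G)$. An internal node with index $i$, whose children returned $\hat V_0,\dots,\hat V_r$, returns

$$
\mathcal M_{k,\,t+c_i^2}\Big(\hat w+c_iy+\sum_j\omega_{ij}\hat V_j+s_iG\Big),\qquad s_i^2=\frac1{2P_k}-\sigma^2\sum_j\omega_{ij}^2 .
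$$

Here $s_i^2\ge0$, because $\sigma^2\sum_j\omega_{ij}^2\le Cb$ and $P_k\le C\log(1/b)$. With $\hat V_j$ now denoting the values at the roots, $\mathcal M_{k+1,t}$ returns

$$
\frac ya-\sum_j\beta_j\hat V_j+sG,\qquad s^2=a^{-2}-\sigma^2\sum_j\beta_j^2\ge0 .
$$

The procedure does not use $u$, and it satisfies (a).

**Step 3: accuracy.** Let the input be an observation of $u$ with precision $P_{k+1}$, and condition on $y$. The children of a node are independent of each other and of that node's piece.

Suppose that each child is within $2e_k$ of the Gaussian with covariance $\sigma^2\mathrm{Id}$ centered at its value in (12). Then the input of the node is within $Cb^2e_k$ of an observation of its argument in (12), with precision exactly $P_k$. By (b) and (c), the node has error at most $e_k+Cb^2e_k\le2e_k$. The leaves have error at most $e_k$, so this bound holds throughout.

Given $y$, the final output is therefore within $Cb^{1/2}e_k$ of $\mathcal N(\Phi(y),a^{-2}\mathrm{Id})$. Lemma 3.2 gives $W_2(y,Y_a)\le ab^r\sqrt J$. Combining this with (13), the Lipschitz bound on $\Phi$ and $2a^{-2}=\sigma^2$, we obtain (c) with

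$$
e_{k+1}=Cb^{1/2}e_k+Cb^rJ .
$$

**Step 4: stability.** Take two inputs at distance $\Delta$. Use the same added Gaussians in both runs, and couple each subroutine optimally given its two inputs. By Lemma 3.2, the values of $y$ are within $a\Delta$ in $L^2$. By induction, the values at each node are within $2(\Delta+ab\Delta+Cb^2\Delta)\le3\Delta$. The outputs are thus within $\Delta+Cb^{1/2}\Delta\le2\Delta$. This proves (b) and completes the induction.

**Step 5: conclusion.** Take $b=b_r(\zeta/J)^{1/r}$ with $b_r>0$ small, so that $e_{2r}\le\zeta$. Run $\mathcal M_{2r,0}$ and add $G$. By (2), the result is within total variation distance $\zeta$ of $\mathcal N(F_0(u),(\sigma^2+1)\mathrm{Id})$.

Split the given observation, average $\lceil(\sigma^2+1)N\rceil$ independent runs, and add Gaussian noise to make the precision exactly $N$. The proposition follows with $\Lambda=(\sigma^2+2)P_{2r}\le Cb^{-4}$. ∎

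### C.2 Proof of Proposition 3.4

Write (7) as $w_{j+1}=\Gamma(w_j)$. By (6), the Jacobian $\mathrm{Id}-t\nabla F_t$ of $\Gamma$ has norm at most $\kappa/(\kappa+t)\le\kappa/t_0\le1/2$. Hence

$$
|w_L-u^\star|\le(\kappa/t_0)^L|u-u^\star|+2|\Gamma(u^\star)-u^\star|. \tag{14}
$$

Let $S^\star\sim\rho_{0,u^\star}$. Let $p_s$ and $q_s$ be the densities of $S-F_0(u)+\sqrt sG$ and $S^\star+\sqrt sG$. Given $s=1/t$, the vector $\tilde Y=Y-F_0(u)$ has density $p_s$. Differentiating the Gaussian convolutions and using (4),

$$
\nabla\log p_s(\tilde Y)=t\big(F_t(u+tY)-Y\big),\qquad\nabla\log q_s(\tilde Y)=t\big(F_t(u^\star+t\tilde Y)-\tilde Y\big).
$$

Subtracting gives

$$
\Gamma(u^\star)-u^\star=\nabla\log(p_s/q_s)(\tilde Y).
$$

The relative de Bruijn identity (see, e.g., [19]) states that

$$
\frac d{ds}\mathrm{KL}(p_s\|q_s)=-\frac12\,\mathbb E_{p_s}|\nabla\log(p_s/q_s)|^2 .
$$

It applies because both densities have Gaussian tails and Lipschitz scores. Averaging over $s\in[1/(2t_0),1/t_0]$ and using (2), we find

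$$
\mathbb E|\Gamma(u^\star)-u^\star|^2\le4t_0\,\mathrm{KL}\big(p_{1/(2t_0)}\|q_{1/(2t_0)}\big)\le4t_0^2\,W_2^2(p_0,q_0). \tag{15}
$$

By (1), we can take i.i.d. pairs of replicas $(x_i,x_i^\star)$ for the tilts $u$ and $u^\star$ with $\mathbb E|x_i-x_i^\star|^2\le|u-u^\star|^2/n$. Since $F_0(u^\star)=0$,

$$
S-F_0(u)-S^\star=n^{-1/2}\sum_i\big(A(x_i-x_i^\star)-\mathbb EA(x_i-x_i^\star)\big).
$$

The summands are independent and centered, so $W_2^2(p_0,q_0)\le|u-u^\star|^2/n$. Substituting in (15) and (14) proves the claim. ∎

### C.3 Proof of Theorem 3.5

Constants now depend only on $L$. By increasing $M$, we may assume that it exceeds any given such constant. Set

$$
t_0=\kappa M^{4/L^2},\quad n=\lceil t_0^2M^{8/L}\rceil,\quad\zeta=M^{-2L-20},\quad\tau=\big\lceil\log_2\big(\sqrt{2t_0d}/\zeta\big)\big\rceil .
$$

Choose $\theta$ in Proposition 3.3 so small that $\Lambda^{L(L+1)}\le CM^{1/L}$. Put $R=2(12\Lambda)^{L+1}t_0^2$.

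**Step 1: precisions.** For $N\geq1$, Proposition 3.3 provides two operations.

- **(i)** From an observation of $w$ with precision $\Lambda t^2N$, obtain one of $tF_0(w)$ with precision $N$. This uses at most $\Lambda t^2N$ draws.
- **(ii)** From an observation of $w$ with precision $\Lambda N$, obtain one of $tF_t(w)$ with precision $N$. This uses at most $\Lambda tN$ draws.

Operation (i) is immediate. For (ii), apply the proposition to the law of $\sqrt tS$ under $\rho_{t,0}$, which is $1$-strongly log-concave. Its mean at tilt $w/\sqrt t$ is $\sqrt tF_t(w)$. We observe this tilt with precision $\Lambda tN$, and so obtain the mean with precision $tN$. Multiplying by $\sqrt t$ gives (ii). The required draws come from (5) with penalties at most $3t$. Note that the loss of precision in (ii) does not depend on $t$.

To observe $w_{j+1}$ with precision $N$, observe the four terms of (7) independently, each with precision $4N$. The third term requires observations of $w_j$ and $tF_0(u)$ with precision $8\Lambda N$ each. In total, it suffices to have independent observations of $w_j$ with precision $12\Lambda N$ and of $u$ with precision $16\Lambda^2t^2N$. The step uses at most $20\Lambda^2t^2N$ draws.

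We thus observe $w_j$ with precision $(12\Lambda)^{L-j}N$. Summing the geometric series and using $t\le2t_0$, we obtain $\Psi(u)$ with precision $N$ from $u$ with precision $RN/2$, using at most $RN/2$ draws. So Algorithm 1 is well defined, and its number of draws is at most

$$
Q:=\sum_{k=0}^LN_k\le2R^L(\tau+1)\le C\kappa^{2L}M^{10/L}.
$$

In particular, $Q\zeta\le\epsilon/4$.

**Step 2: accuracy with exact draws from (5).** Consider the ideal process in which every anchor, every operation (i) or (ii), and the final sample have exactly their intended laws. Given the anchors drawn so far, all observed quantities are deterministic. The observations not yet used are then independent Gaussians, since each piece is used only once.

Replace the subroutines by their ideal versions one at a time, in chronological order. The subroutine being replaced receives an exact observation, conditionally independent of the other unused ones. By Proposition 3.3, replacing an operation costs at most $\zeta$ times its budget of draws in total variation. By Lemma 3.2 and (2), replacing an anchor or the final sample costs at most $\zeta$. The total cost is at most $Q\zeta$.

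The ideal output has law $\mathbb E\mu_{\nu_L}$, where $\nu_L=-u_L/\sqrt n$. The contraction factor in Proposition 3.4 is at most $5M^{-4/L}$, and $|\nu^\star|\le2M^2$. By (1) and Pinsker's inequality,

$$
\mathrm{TV}(\mathbb E\mu_{\nu_L},\mu^\star)\le\tfrac12\|\nu_L-\nu^\star\|_2\le5^LM^{-2}\le\epsilon/4 .
$$

**Step 3: gradient queries.** Every tilt requested by the algorithm is a linear combination of earlier values of $S$ and standard Gaussian vectors. The absolute coefficients sum to at most $M^C$. Every chain of dependent draws has length at most $C\log M$, because the averaged runs in Proposition 3.3 are parallel.

By the moment bound in (6), every requested tilt therefore has $L^2$ norm at most $e^{C\log^2M}$. Stop with an arbitrary output if a tilt exceeds $\zeta^{-1}$ times this bound. By Markov's inequality, this has probability at most $Q\zeta$.

The potential of each requested law has Hessian between $\mathrm{Id}$ and $7t_0\,\mathrm{Id}$. Starting at the origin, $Ct_0\log^2M$ steps of gradient descent give a point with gradient norm at most $1$. Theorem 2.1, with a sufficiently small exponent, then samples the law to error $\zeta$ with $Ct_0M^{1/L}$ gradient evaluations. These approximations add at most $Q\zeta$ to the error, so the total error is at most $\epsilon$.

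Each gradient evaluation takes $n$ queries to $\nabla f$. Since $nt_0\le2\kappa^3M^{14/L}$, the total number of queries is at most $CQnt_0M^{1/L}\le C\kappa^{2L+3}M^{25/L}$. ∎

## Appendix D. Proofs from Section 3.2

### D.1 Proof of Theorem 3.6

If $J=0$, use Theorem 2.1 in place of Theorem 3.5 throughout. We may assume $I\ge1$.

Let $\mathcal B=\{\lambda\ge0:|\lambda|\le B\}$. For $\lambda\in\mathcal B$, the potential $f+\lambda^\top g$ satisfies Assumption 2.2 with parameters $\kappa+B$ and $D+B$. Let $\bar\mu_\lambda$ solve its equality-constrained problem, and put $\bar g(\lambda)=\mathbb E_{\bar\mu_\lambda}g$. Then $\bar\mu_{\lambda^\star}=\mu^\star$. Since $h$ has mean zero under both laws,

$$
\mathcal E(\lambda):=\mathrm{KL}(\bar\mu_\lambda\|\mu^\star)+\mathrm{KL}(\mu^\star\|\bar\mu_\lambda)=-(\lambda-\lambda^\star)^\top\big(\bar g(\lambda)-\bar g(\lambda^\star)\big).
$$

By (1), $|\bar g(\lambda)-\bar g(\lambda^\star)|^2\le W_2^2(\bar\mu_\lambda,\mu^\star)\le\mathcal E(\lambda)$. By the Poincaré inequality, $\mathbb E_{\bar\mu_\lambda}|g-\bar g(\lambda)|^2\le I$.

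Let $\eta=\epsilon^2/I$ and $K=\lceil IB^2\epsilon^{-4}\rceil$. Starting from $\lambda_0=0$, draw $x_k\sim\bar\mu_{\lambda_k}$ and let $\lambda_{k+1}$ be the projection of $\lambda_k+\eta g(x_k)$ onto $\mathcal B$. By feasibility and complementary slackness, $\lambda^\star$ is the projection of $\lambda^\star+\eta\bar g(\lambda^\star)$. Projections are nonexpansive, so

$$
\mathbb E|\lambda_{k+1}-\lambda^\star|^2\le\mathbb E|\lambda_k-\lambda^\star|^2-(2\eta-\eta^2)\,\mathbb E\mathcal E(\lambda_k)+\eta^2I .
$$

Summing gives $K^{-1}\sum_{k<K}\mathbb E\mathcal E(\lambda_k)\le B^2/(\eta K)+\eta I\le2\epsilon^2$. Pinsker's inequality gives $\mathrm{TV}(\bar\mu_\lambda,\mu^\star)\le\sqrt{\mathcal E(\lambda)}/2$. A uniformly chosen $x_k$ with $k<K$ is therefore within $\epsilon/\sqrt2$ of $\mu^\star$.

Implement each draw by Theorem 3.5, with error $\epsilon/(4K)$ and with $L$ large in terms of $\alpha$. This gives the stated error and query count. ∎

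### D.2 Proof of Theorem 3.7

Fix an integer $k\ge12/\alpha$ and an even integer $j\ge4/\alpha$. Limits are taken as $I\to\infty$.

**Step 1: the instances.** Let $\phi$ be the standard Gaussian density on $\mathbb R^k$. Choose $\psi\in C_c^\infty((0,1)^k)$ with $\int\psi=0$ and $\int z_1\psi=1$. Divide $[0,1]^k$ into $N=\ell^k$ equal cubes with lower corners $z^{(a)}$. For $\omega\in\{\pm1\}^N$, put

$$
p_\omega(z)=\phi(z)+c_0\ell^{-2}\sum_{a=1}^N\omega_a\,\psi\big(\ell(z-z^{(a)})\big).
$$

The perturbation has $C^2$ norm $O_k(c_0)$, and $\phi$ is bounded below on $[0,1]^k$. For small $c_0=c_0(k)$, $p_\omega$ is thus a density with $\frac34\mathrm{Id}\preceq-\nabla^2\log p_\omega\preceq\frac54\mathrm{Id}$. It agrees with $\phi$ near the origin. The mean of $z_1$ is $s\bar\omega$, where

$$
s=c_0\ell^{-k/2-3},\qquad\bar\omega=N^{-1/2}\sum_a\omega_a .
$$

For a constant $B_0$ chosen below, let $\ell$ be the largest integer with $s\sqrt I\ge B_0$. Then $s\sqrt I\to B_0$, and $N\asymp I^{k/(k+6)}$. In particular, $N\ge I^{1-\alpha/2}$ for large $I$.

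Let $\omega^1,\dots,\omega^I$ be independent and uniform. Take $\pi=\bigotimes_ip_{\omega^i}$ and $f=-\log\pi$, and let $g_i$ be the first coordinate of block $i$.

**Step 2: the solution.** Let $\nu(\omega)$ be the number for which $z_1$ has mean zero under the law proportional to $e^{-\nu z_1}p_\omega$. Under every tilt, $z_1$ has variance at least $4/5$. Hence $\nu(\omega)$ has the sign of $\bar\omega$, and

$$
|\nu(\omega)|\le\tfrac54s|\bar\omega|=O(\ell^{-3}).
$$

The multipliers of (PI) are $\lambda_i^\star=[\nu(\omega^i)]_+$.

Uniformly over $\omega$ and over tilts of size $O(\ell^{-3})$, we have $\mathrm{Var}(z_1)=1+o(1)$ and $\mathrm{Cov}(\mathrm{sign}\,z_1,z_1)=m_1+o(1)$, where $m_1=\int|z_1|\phi$. Also $\mathbb E_{p_\omega}\mathrm{sign}\,z_1=0$, because the bumps have integral zero and lie in $\{z_1>0\}$. Integrating in the tilt gives, uniformly in the signs,

$$
\mathbb E_{\mu^\star}[\mathrm{sign}\,g_i]=-(m_1+o(1))\,s\,[\bar\omega^i]_+ . \tag{16}
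$$

**Step 3: a test statistic.** Let $e_j$ be the elementary symmetric polynomial of degree $j$. Put $\chi=\binom Nj^{-1/2}e_j$, so that $\mathbb E\chi(\omega)^2=1$. Define

$$
\mathcal S=I^{-1/2}\sum_{i=1}^I\mathrm{sign}(g_i(x))\,\chi(\omega^i).
$$

On $\{\pm1\}^N$ we have $e_1e_l=(l+1)e_{l+1}+(N-l+1)e_{l-1}$. It follows that $\sqrt{j!}\,\chi$ is a polynomial of degree $j$ in $\bar\omega$ whose coefficients converge to those of the Hermite polynomial $H_j$. Let $\phi_1$ be the standard Gaussian density on $\mathbb R$. The central limit theorem, the bounded moments of $\bar\omega$ and two integrations by parts give

$$
\sqrt{j!}\;\mathbb E\big[\chi(\omega)[\bar\omega]_+\big]\longrightarrow\int_0^\infty zH_j(z)\phi_1(z)\,dz=H_{j-2}(0)\,\phi_1(0).
$$

This limit is nonzero because $j$ is even.

Draw the signs, and then draw $x\sim\mu^\star$. The summands of $\mathcal S$ are independent, so $\mathrm{Var}\,\mathcal S\le1$. By (16), $|\mathbb E\mathcal S|\to c_jB_0$ for some $c_j>0$. Choose $B_0=21/c_j$. For large $I$, Chebyshev's inequality gives

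$$
\mathbb P(|\mathcal S|>10)\ge0.99 . \tag{17}
$$

**Step 4: the algorithm.** Now let $x$ be the output of an algorithm making $q=\lfloor I^{1-\alpha}\rfloor$ queries. The answer to a query depends on at most one sign in each block. Strengthen the oracle so that it reveals exactly one new sign per block at each query. It reveals the relevant sign if that is still hidden, and the first hidden sign otherwise.

Let $\mathcal F$ contain these answers and the algorithm's randomness. The revealed signs, listed in order, are independent and uniform. Given $\mathcal F$, so are the hidden signs. Therefore $\chi_i':=\mathbb E[\chi(\omega^i)\mid\mathcal F]$ is $\binom Nj^{-1/2}$ times $e_j$ of the $q$ revealed signs of block $i$, and

$$
\mathbb E(\chi_i')^2=\binom qj\Big/\binom Nj\le(q/N)^j\le I^{-2}.
$$

The output is $\mathcal F$-measurable, and the blocks are independent given $\mathcal F$. The variance decomposition and the Cauchy–Schwarz inequality give

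$$
\mathbb E\mathcal S^2\le1+\sum_i\mathbb E(\chi_i')^2\le2 .
$$

Hence $\mathbb P(|\mathcal S|>10)\le0.02$. Comparing with (17), the total variation error of the algorithm, averaged over the signs, is at least $0.97$.

Finally, $\mathbb E\sum_i\nu(\omega^i)^2\le2B_0^2$ for large $I$. So $\sum_i\nu(\omega^i)^2\le100B_0^2$ with probability at least $0.98$. Some instance satisfying this bound has error at least $9/10$. Replacing $f(x)$ by $f(\sqrt{4/3}\,x)$ puts the Hessian between $\mathrm{Id}$ and $2\,\mathrm{Id}$, and it scales the multipliers by $\sqrt{4/3}$. The theorem follows with $B=12B_0$. ∎

### D.3 Proof of Corollary 3.8

Take the rescaled instances of Appendix D.2 with $\alpha/2$ in place of $\alpha$ and with $I=J$. Let $\nu^\star$ be the multiplier when the constraints are imposed as equalities. Then $\lambda^\star=[\nu^\star]_+$, and the lower bound was proved for instances with $|\nu^\star|\le B$.

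Suppose that the stated estimator $\hat\nu$ exists. Let $\hat\lambda$ be the projection of $[\hat\nu]_+$ onto the ball of radius $B$. With probability at least $1/2$, we have $|\hat\lambda-\lambda^\star|\le1/2$. On that event, the law proportional to $e^{-f-\hat\lambda^\top g}$ is within total variation distance $1/4$ of the inequality-constrained solution, by (1) and Pinsker's inequality.

Sample this law to error $1/10$ by Theorem 2.1. The total error is at most $1/2+1/4+1/10<9/10$. For large $J$, the total number of queries is at most $J^{1-\alpha/2}$. This contradicts the lower bound of Appendix D.2. ∎
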